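\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,bm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal N}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bp}{\bm p}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bxi}{\bm\xi}
\newcommand{\Dd}{D_{\rm dif}}
\newcommand{\De}{D_{\rm ent}}
\newcommand{\thd}{\theta_{\rm dif}}
\newcommand{\thn}{\theta_{\rm ent}}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{Sharp bounds between the speciation temperatures of generative diffusion and entropic optimal transport}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

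\begin{abstract}
Biroli and M\'ezard observed that, for a mixture of two Gaussians, entropic optimal transport from Gaussian noise separates the classes at the same temperature scale as generative diffusion. We determine how much of this coincidence survives for arbitrary labelled data of finite variance $R^2$, measuring speciation by the probability that two clones fall in the same class.
First, we prove two dimension-free bounds. If diffusion has speciated at noise level $s$, entropic transport has speciated at all temperatures $T\ll s^3/R^2$. If entropic transport has speciated at some $T\le R$, diffusion has speciated at all $s\ll T/\sqrt{\log(2R/T)}$.
Second, we show that the cubic law is attained up to a constant. For two well-separated classes in dimension $d$ which speciate at $s=d^{x}$ and $T=d^{x'}$, the exponents lie in the triangle $\max(0,3x-1)\le x'\le x$, and every point of it with $x'>0$ occurs.
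Third, we construct well-separated classes for which the square root of the logarithm is also necessary. Under cooling, entropic transport separates these classes and mixes them again any prescribed number of times, before diffusion has separated them once.
\end{abstract}

\section*{Introduction}

A generative model ties a noisy point to a data point, and speciation is the moment at which the noisy point starts to determine the class of its partner \cite{bbbm}. Biroli and M\'ezard \cite{bm} recently gave diffusion and optimal transport a common temperature scale. They showed that Ornstein--Uhlenbeck noising up to time $t$ is an entropic optimal transport at temperature $2\sinh t$, towards a marginal which moves with $t$. They then considered the entropic transport between the data and the \emph{fixed} standard Gaussian. For a mixture of two Gaussians in dimension $d$, it stops assigning noise points to a definite mode at temperatures of order $\sqrt d$, which is also the speciation temperature of diffusion. They expect the picture drawn from this model to extend to general high-dimensional data with well-separated modes. Here we find how far the agreement between the two temperatures extends.

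Speciation in diffusion has been studied for general classes, through free entropies \cite{achilli}, critical windows \cite{lichen} and the geometry of Bayes partitions \cite{bozorgnia}. For entropic transport to a Gaussian, the closest general results we know are those of Liu \cite{liu}, who determines its value up to constants by a rate--distortion integral, and of Ref.~\cite{immse}, which compares it with integrated denoising errors. These concern the optimal value of the problem, which is typically extensive and says little about a single class label. We are not aware of an earlier comparison of the two speciation temperatures beyond the example of \cite{bm}.

Section~\ref{sec:bounds} contains the general result: two inequalities, valid for all labelled data of finite variance, which limit how late and how early entropic transport can speciate with respect to diffusion. They imply that the coincidence found in \cite{bm} is forced whenever one of the two temperatures is comparable to the radius of the data. At lower temperatures they leave a gap, polynomial on one side and logarithmic on the other.

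Section~\ref{sec:late} shows that the polynomial gap cannot be reduced. It also describes the possible pairs of speciation exponents for two classes at distance of order $\sqrt d$. For instance, diffusion may speciate at temperature $d^{2/5}$ and entropic transport only at $d^{1/5}$, but not at a smaller power of $d$.

Section~\ref{sec:early} shows that the logarithmic gap cannot be reduced either. The construction exhibits a phenomenon which is impossible in diffusion: lowering the temperature can undo speciation completely, and can do so repeatedly.

\section{Two bounds between the speciation temperatures}
\label{sec:bounds}

\subsection{Entropic transport, diffusion and clones}

We begin with the definitions. A labelled data point is a pair $(S,\ba)$, where the class $S$ takes finitely many values and $\ba\in\R^d$ has law $P_0$, with
\begin{equation}
 R^2:=\E|\ba-\E\ba|^2\in(0,\infty).
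\end{equation}
We write $\gamma$ for the standard Gaussian measure in any dimension. Entropic optimal transport at temperature $T$ minimizes $\frac12\E_\pi|\ba-\bz|^2+T\,\KL(\pi\|P_0\otimes\gamma)$ over the couplings $\pi$ of $P_0$ and $\gamma$. The minimizer exists, and it is the only coupling of the Sinkhorn form
\begin{equation}
 \pi(\dd\ba,\dd\bz)=e^{\ba\cdot\bz/T-f(\ba)-g(\bz)}\,P_0(\dd\ba)\,\gamma(\dd\bz),
 \label{eq:sinkhorn}
\end{equation}
where the potentials are unique up to an additive constant \cite{csiszar,nutz}. The marginal constraints read
\begin{equation}
 e^{g(\bz)}=\int e^{\ba\cdot\bz/T-f(\ba)}P_0(\dd\ba),\qquad
 e^{f(\ba)}=\int e^{\ba\cdot\bz/T-g(\bz)}\gamma(\dd\bz).
 \label{eq:schrodinger}
\end{equation}
We use them to define $f$ and $g$ everywhere. The function $g$ is a log-Laplace transform which is finite almost everywhere, so it is finite, smooth and convex. We fix $g(\bm0)=0$. Given $(S,\ba)$, the noise point $\bz$ is drawn from the kernel
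\begin{equation}
 \kappa(\dd\bz\mid\ba)=e^{\ba\cdot\bz/T-f(\ba)-g(\bz)}\gamma(\dd\bz).
 \label{eq:kernel}
\end{equation}

In diffusion one observes instead, up to a deterministic factor,
\begin{equation}
 \by=\ba+s\,\bxi,\qquad \bxi\sim\gamma\ \text{ independent of }(S,\ba).
\end{equation}
With the Ornstein--Uhlenbeck clock, $s=\sqrt{e^{2t}-1}$. The temperature of \cite{bm} is then $2\sinh t=s^2/\sqrt{1+s^2}$, which is equivalent to $s$ for large $s$. We therefore use $s$ as the temperature of diffusion.

For general classes there is no distinguished direction along which to look for two peaks, so we measure speciation by cloning, as in \cite{bbbm}. Let $\bw$ be any observation and $\bp(\bw)$ the vector of posterior class probabilities. Two clones, drawn independently from the posterior, fall in different classes with probability
\begin{equation}
 D[\bw]=1-\E|\bp(\bw)|^2=\min_{\bm\psi}\E|\bm e_S-\bm\psi(\bw)|^2 .
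 \label{eq:D}
\end{equation}
Here $\bm e_S$ is the indicator vector of the class, and the minimum, attained at $\bp$, is over maps into the probability simplex. We set
\begin{equation}
 \Dd(s)=D[\by],\qquad \De(T)=D[\bz].
\end{equation}
Speciation has occurred when $D$ is small. For two classes $S=\pm1$ one has $2D=1-\E\big[\E[S\mid\bw]^2\big]$, and $D=1/2$ means that both classes are equally likely whatever the observation.

Two properties follow from the last expression in \eqref{eq:D}. Processing $\bw$, possibly with independent randomness, cannot decrease $D$; in particular $\Dd$ is nondecreasing. And since the loss lies in $[0,2]$, a change of $\delta$ in total variation of the law of $(S,\bw)$ changes $D$ by at most $2\delta$. Note also that $\Dd$ and $\De$ are invariant under translations of the data, and under a common rescaling of $\ba$, $s$ and $T$.

The result of this section, proved in the next two subsections, is the following.

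\paragraph{Theorem 1.}
\emph{For all labelled data of finite variance $R^2$, in any dimension, and all $s,T>0$,}
\begin{align}
 \sqrt{\De(T)}&\le\sqrt{\Dd(s)}+\sqrt{\frac{TR^2}{s^3}},
 \label{eq:cubic}\\
 \Dd(s)&\le\De(T)+\frac RT\,e^{-2T^2/s^2}.
 \label{eq:log}
\end{align}

For $0<\varepsilon<1$, and assuming $T\le R$ in the second line, these inequalities give
\begin{align}
 \Dd(s)\le\varepsilon\ &\Longrightarrow\ \De(T)\le4\varepsilon
 \quad\text{for all }T\le\varepsilon s^3/R^2,
 \label{eq:cubic2}\\
 \De(T)\le\varepsilon\ &\Longrightarrow\ \Dd(s)\le2\varepsilon
 \quad\text{for all }s\le T\sqrt{2/\log\big(R/(\varepsilon T)\big)}.
 \label{eq:log2}
\end{align}
If either model has speciated at a temperature of order $R$, so has the other. The mixture of \cite{bm}, for which $R\asymp\sqrt d$, is in this regime.

We shall use three standard facts about a probability measure $\kappa\propto e^{-U}$ with $\nabla^2U\ge I$, such as $\gamma$ or \eqref{eq:kernel}; see \cite{bgl}. The transport and logarithmic Sobolev inequalities give, for any probability measure $\nu$,
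\begin{equation}
 \Big|\int\bz\,\dd(\nu-\kappa)\Big|^2\le2\,\KL(\nu\|\kappa)
 \le\int\Big|\nabla\log\frac{\dd\nu}{\dd\kappa}\Big|^2\dd\nu .
 \label{eq:lsi}
\end{equation}
Moreover, running the Langevin dynamics $\dd\bm X=-\nabla U(\bm X)\,\dd t+\sqrt2\,\dd\bm W$ for a time $t$ multiplies $\KL(\cdot\|\kappa)$ by at most $e^{-2t}$. In the rest of this section we take $\E\ba=\bm0$.

\subsection{From diffusion to entropic transport}

Let $\ba'$ be a clone of $\ba$: given $\bz$, it has the same law as $\ba$ and is independent of $(S,\ba)$. For bounded $\varphi$, differentiating \eqref{eq:sinkhorn} gives the usual covariance formula (see, e.g., \cite{chewi}),
\[
 T\,\nabla_{\bz}\E[\varphi(\ba)\mid\bz]=\E[\varphi(\ba)(\ba-\ba')\mid\bz].
\]
Since $\bz\sim\gamma$, a Gaussian integration by parts yields, for vector-valued $\bm\varphi$,
\begin{equation}
 \E[\bm\varphi(\ba)\cdot(\ba-\ba')]=T\,\E[\bm\varphi(\ba)\cdot\bz].
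 \label{eq:ibp}
\end{equation}
Both sides are continuous on $L^2(P_0)$, so the identity holds for all square-integrable $\bm\varphi$.

The idea is to add the \emph{same} independent noise to both clones,
\[
 \by=\ba+s\bxi,\qquad \by'=\ba'+s\bxi,
\]
and to show that diffusion draws the same conclusion from $\by$ and $\by'$. Let
$\mu_{\by}(\dd\ba)\propto e^{\ba\cdot\by/s^2-|\ba|^2/2s^2}P_0(\dd\ba)$ be the diffusion posterior. Let $\bm B(\by)$ be its mean and $\bp(\by)$ its class probabilities. The posteriors form an exponential family, so
\[
 \KL(\mu_{\by}\|\mu_{\by'})+\KL(\mu_{\by'}\|\mu_{\by})
 =\frac{(\bm B(\by)-\bm B(\by'))\cdot(\ba-\ba')}{s^2}.
\]
Take expectations, use the symmetry between the clones, and apply \eqref{eq:ibp} at fixed $\bxi$. This gives
\begin{equation}
 \E\,\KL(\mu_{\by}\|\mu_{\by'})
 =\frac{\E[\bm B(\by)\cdot(\ba-\ba')]}{s^2}
 =\frac T{s^2}\,\E\big[\bm B(\by)\cdot\E[\bz\mid\by]\big].
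 \label{eq:exact}
\end{equation}

Although $|\bz|$ is of order $\sqrt d$, only a small part of $\bz$ can be predicted from $\by$. We bound this part by mutual information, as in \cite{russo}. By the first inequality in \eqref{eq:lsi} and data processing along $\bz\to\ba\to\by$,
\[
 \E\big|\E[\bz\mid\by]\big|^2\le2I(\bz;\by)\le2I(\ba;\by)
 \le2\,\E\,\KL\big(\N(\ba,s^2I)\,\|\,\N(\bm0,s^2I)\big)=\frac{R^2}{s^2}.
\]
Since $\E|\bm B(\by)|^2\le R^2$, the quantity \eqref{eq:exact} is at most $TR^2/s^3$.

The entries of $\bp(\by)-\bp(\by')$ sum to zero, so none exceeds half of its $\ell^1$ norm in absolute value. Pinsker's inequality and data processing then give
\[
 |\bp(\by)-\bp(\by')|^2\le\tfrac12\|\bp(\by)-\bp(\by')\|_1^2\le\KL(\mu_{\by}\|\mu_{\by'}).
\]
Finally, $\by'$ is generated from $\bz$ alone, with independent randomness. Therefore
\[
 \sqrt{\De(T)}\le\|\bm e_S-\bp(\by')\|_{L^2}
 \le\|\bm e_S-\bp(\by)\|_{L^2}+\|\bp(\by)-\bp(\by')\|_{L^2},
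\]
which proves \eqref{eq:cubic}.

\subsection{From entropic transport to diffusion}

We now produce an approximate sample of $\kappa(\cdot\mid\ba)$ from $\by$, without knowing $\ba$. This is possible because a Langevin sampler sees its drift only through Gaussian noise, a fact also exploited in differential privacy \cite{ganesh}. Draw $\bm X_0\sim\kappa(\cdot\mid\bm0)$ independently of everything else, and solve
\begin{equation}
 \bm X_t=\bm X_0-\int_0^t\big[\bm X_u+\nabla g(\bm X_u)\big]\dd u+\bm Y_t,
 \qquad \bm Y_t=\frac tT\,\ba+\sqrt2\,\bm W_t .
 \label{eq:langevin}
\end{equation}
As $\nabla g$ is smooth and monotone, this equation has a unique global solution for every continuous path $\bm Y$. Given $\ba$, it is the Langevin dynamics of $\kappa(\cdot\mid\ba)$.

By \eqref{eq:lsi}, the initial relative entropy is at most $|\ba|^2/2T^2$. Entropy decay and Pinsker's inequality place the law of $\bm X_t$ within $|\ba|e^{-t}/2T$ of $\kappa(\cdot\mid\ba)$ in total variation. Averaging over the data,
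\begin{equation}
 D[\bm X_t]\le\De(T)+\frac RT\,e^{-t}.
\end{equation}

Choose $t=2T^2/s^2$, so that $T\bm Y_t/t=\ba+s\bm W_t/\sqrt t$ is the diffusion observation $\by$. The bridge $(\bm Y_u-\frac ut\bm Y_t)_{u\le t}$ is independent of $(S,\ba,\by)$. Hence $\bm X_t$ is a function of $\by$ and of independent randomness, and $\Dd(s)\le D[\bm X_t]$. This proves \eqref{eq:log}.

\section{Late speciation in entropic optimal transport}
\label{sec:late}

\subsection{Speciation exponents}

Consider a sequence of data distributions in dimension $d\to\infty$, with two classes of equal weight. We call it \emph{well separated} if $R^2\le Cd$ and the supports of the two classes are at distance at least $c\sqrt d$, for constants $c,C>0$. Each class may itself contain many modes.

We say that diffusion has the speciation exponent $\thd$ if $\Dd(d^x)\to0$ for all $x<\thd$ and $\Dd(d^x)\to1/2$ for all $x>\thd$. The exponent $\thn$ is defined in the same way from $\De$. When $\thd>0$, the Ornstein--Uhlenbeck speciation time is $\thd\log d$ to leading order. The values $1/2$ and $1/4$ are found in \cite{achilli} for classes which differ by their means and by their covariances, respectively.

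\paragraph{Theorem 2.}
\emph{(i) If a well-separated sequence has both speciation exponents, then}
\begin{equation}
 \max(0,\,3\thd-1)\le\thn\le\thd .
 \label{eq:triangle}
\end{equation}
\emph{Conversely, every pair which satisfies \eqref{eq:triangle} and $\thn>0$ is realized by a well-separated sequence.}

\emph{(ii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. There exist two-class data and noise levels $s$, with $R/s$ arbitrarily large, such that $\Dd(s)\le\varepsilon$ while $\De(T)\ge\frac12-\varepsilon$ for some $T\le C_\varepsilon s^3/R^2$.}

\medskip
The region \eqref{eq:triangle} is the triangle with vertices $(0,0)$, $(\frac13,0)$ and $(\frac12,\frac12)$. The scaling found in \cite{bm} is its top vertex. Part (ii), in which no separation is claimed, shows that the temperature range in \eqref{eq:cubic2} is optimal up to a constant.

The necessity of \eqref{eq:triangle} follows from Section~\ref{sec:bounds}. If $x<\thd$ and $x'<3x-1$, then \eqref{eq:cubic} gives $\De(d^{x'})\to0$. If $x<x'<\thn$, then \eqref{eq:log} gives $\Dd(d^x)\to0$. Lastly, separation and \eqref{eq:ibp} give
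\begin{equation}
 c^2d\,\De(T)\le\E|\ba-\ba'|^2=2T\,\E[\ba\cdot\bz]\le2TR\sqrt d,
 \label{eq:separation}
\end{equation}
so that $\De(d^x)\to0$ for $x<0$. We turn to the examples.

\subsection{Products of two-mode mixtures}

Take $n$ independent copies of the two-mode model of \cite{bm}, with modes of zero width, and let the class be their parity:
\begin{equation}
 \ba\ \text{uniform on }\{-m,m\}^n,\qquad S=\prod_{i=1}^n\operatorname{sign}(a_i).
\end{equation}

\paragraph{The two transitions.}
By symmetry, \eqref{eq:sinkhorn} holds with $f$ constant on the support of $P_0$. Thus $\E[S\mid\bz]=\prod_i\tanh(mz_i/T)$. For diffusion, $\E[S\mid\by]=\prod_i\tanh(my_i/s^2)$, and the $y_i$ are independent with density $e^{-m^2/2s^2}\cosh(my/s^2)$ relative to $\N(0,s^2)$. With $\xi$ a scalar standard Gaussian, we obtain
\begin{align}
 1-2\De(T)&=\big[1-\E\sech^2(m\xi/T)\big]^n,
 \label{eq:parity_ent}\\
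 1-2\Dd(s)&=\big[1-e^{-m^2/2s^2}\,\E\sech(m\xi/s)\big]^n.
 \label{eq:parity_dif}
\end{align}
The expectation in \eqref{eq:parity_ent} is of order $\min(1,T/m)$ and tends to one as $T/m\to\infty$. For large $n$, diffusion therefore speciates at $s\simeq m/\sqrt{2\log n}$, and entropic transport only at $T\asymp m/n$.

\paragraph{Separating the classes.}
So far the classes are at distance $2m$. They can be moved apart by extra coordinates which neither model detects. Fix an integer $q\ge1$ and set
\begin{equation}
 r^+=2^{1-q}\sum_{j\text{ even}}\binom qj\delta_{-1+2j/q},\qquad
 r^-=2^{1-q}\sum_{j\text{ odd}}\binom qj\delta_{-1+2j/q}.
 \label{eq:padlaws}
\end{equation}
Given bounded data in $\R^n$ with two classes of equal weight, we \emph{pad} them by appending $d-n$ coordinates which, conditionally on $(S,\ba)$, are independent with law $r^S$. The padded classes are at distance at least $(2/q)\sqrt{d-n}$. Appendix~\ref{app:invisible} shows that, for $s,T\ge1$, the padded quantities satisfy
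\begin{equation}
 |\widetilde D_{\rm dif}(s)-\Dd(s)|\le C_q\,d\,s^{-q},\qquad
 |\widetilde D_{\rm ent}(T)-\De(T)|\le C_q\sqrt{d\,T^{-q}}.
 \label{eq:padding}
\end{equation}

\paragraph{Filling the triangle.}
Given a pair satisfying \eqref{eq:triangle} with $\thn>0$, choose
\[
 m=d^{\thd},\qquad n=\lfloor d^{\thd-\thn}\rfloor,\qquad q>2/\thn,
\]
and pad the parity model. We have $n\le\sqrt d$ and $nm^2\le d^{3\thd-\thn}\le d$, so the sequence is well separated. The errors \eqref{eq:padding} tend to zero for $s,T\ge d^{\thn/2}$.

Formula \eqref{eq:parity_dif} and monotonicity then show that the diffusion exponent is $\thd$. Formula \eqref{eq:parity_ent} shows that $\widetilde D_{\rm ent}(d^x)\to1/2$ for $x>\thn$. For $x<\thn$, we repeat \eqref{eq:separation} in the padded model, keeping only the first $n$ coordinates in \eqref{eq:ibp}. Clones of different classes differ in at least one of these coordinates, so $4m^2\widetilde D_{\rm ent}(T)\le2Tnm$. Hence $\widetilde D_{\rm ent}(d^x)\le d^{x-\thn}\to0$. This proves part (i).

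\paragraph{Discussion.}
The delay is caused by the rounded shock of \cite{bm}. Each coordinate has a layer of width $T/m$ around $z_i=0$ in which its sign is undecided. Diffusion empties the region between the modes, so that the undecided mass is exponentially small in $m^2/s^2$. Entropic transport must keep a Gaussian marginal, and its layer retains a mass of order $T/m$. The class is decided only when all $n$ layers are avoided.

\subsection{Saturating the cubic law}

The parity model misses \eqref{eq:cubic2} by a factor $(\log n)^{3/2}$. To remove this factor we use the small fluctuations of the maximum of $d$ Gaussians. Define $\lambda$ by $\Pr(\xi>\lambda)=1/d$. It is classical that $\lambda^2\sim2\log d$ and that $\lambda(\max_jz_j-\lambda)$ converges to a Gumbel law \cite{llr}. For small $\delta>0$ put
\begin{equation}
 \sigma=\frac\delta\lambda,\qquad \ell=\frac{\delta^2}\lambda,\qquad
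 s=\frac{\delta^3}\lambda,\qquad T=\frac\delta{\lambda^3}=\frac{s^3}{\delta^8}.
\end{equation}
Limits below are taken as $d\to\infty$ and then $\delta\to0$.

We define the coupling first and the data afterwards. Draw $\bz\sim\gamma$. Then draw $(i,r)\in\{1,\dots,d\}\times[\frac12,\frac32]$ with density proportional to
\begin{equation}
 \exp\Big[\frac{r(z_i-\lambda)}T-\frac{(r-1)^2}{2\sigma^2}\Big].
 \label{eq:spokes}
\end{equation}
Let $\ba$ be $r$ times the $i$-th basis vector, and let $S=(-1)^{\lfloor r/\ell\rfloor}$. The only term of \eqref{eq:spokes} involving both $\ba$ and $\bz$ is $\ba\cdot\bz/T$. By \eqref{eq:sinkhorn}, this is the entropic coupling of the law of $\ba$ at temperature $T$. By symmetry $|\E\ba|\le3/(2\sqrt d)$, so $\frac12-o(1)\le R\le\frac32$. In particular $T\le\frac94\delta^{-8}s^3/R^2$, and $R/s\to\infty$ at fixed $\delta$.

\paragraph{Entropic transport has not speciated.}
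Since $r\ge1/2$, an index with $z_i<\max_jz_j-4T\log d$ has at most $d^{-2}$ times the weight of the maximal one. All such indices together have probability at most $1/d$. As $4\lambda T\log d\to2\delta$, the variable $\lambda(z_i-\lambda)$ is tight, uniformly in $\delta\le1$.

Given $(\bz,i)$, the law of $r$ is
\[
 \N\big(1+\delta\lambda(z_i-\lambda),\,\sigma^2\big)
\]
conditioned on $[\frac12,\frac32]$. With probability $1-o(1)$ the mean of this Gaussian lies in $[\frac34,\frac54]$, and the conditioning is then negligible in total variation because $\sigma\to0$.

Now $\sigma/\ell=1/\delta$, and a Gaussian of standard deviation $1/\delta$, reduced modulo $2$, is within $O(\delta)$ of the uniform law, whatever its mean. Up to $o(1)$ in total variation, $r/\ell$ modulo $2$ is thus uniform and independent of $\bz$. Hence $\De(T)\to1/2$.

\paragraph{Diffusion has speciated.}
With probability $1-o(1)$ we have $s\max_j|\xi_j|\le2\delta^3$, and then $i$ is the largest coordinate of $\by$. Moreover $y_i/\ell=r/\ell+\delta\xi_i$. Since $r/\ell$ is nearly uniform modulo $2$, the integer parts of $y_i/\ell$ and $r/\ell$ agree with probability $1-o(1)$. The class can thus be read from $\by$, and $\Dd(s)\to0$. Fixing $\delta$ small enough in terms of $\varepsilon$ proves part (ii).

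\section{Early and reentrant speciation}
\label{sec:early}

\subsection{Classes with independent coordinates}

Diffusion is monotone because a noisier observation can be obtained from a less noisy one. One might hope that entropic transport is monotone as well, and that the logarithm in \eqref{eq:log2} is only the price of using a Langevin sampler. A single example disproves both statements.

\paragraph{Theorem 3.}
\emph{Fix $0<\theta<1/2$ and an integer $N\ge1$. There exist numbers $2>\tau_0>\tau_1>\dots>\tau_{2N}>1$, a constant $A$, and a well-separated sequence such that, as $d\to\infty$,}
\begin{equation}
 \De(\tau_jd^\theta)\longrightarrow
 \begin{cases}0,&j\text{ even},\\[1mm] \frac12,&j\text{ odd},\end{cases}
 \qquad\qquad
 \Dd\Big(\frac{A\,d^\theta}{\sqrt{\log d}}\Big)\longrightarrow\frac12 .
 \label{eq:reentrant}
\end{equation}

Here $\log(R/T)\asymp\log d$, so the range of $s$ in \eqref{eq:log2} is optimal up to a constant.

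The classes will be built from product measures $\bigotimes_{i\le n}r_i^+$ and $\bigotimes_{i\le n}r_i^-$ on $[-1,1]^n$, with equal weights. The entropic coupling of their mixture is not explicit, but it can be controlled by one-dimensional quantities. Let $\kappa_i^\pm$ be the kernel \eqref{eq:kernel} of the entropic transport between $r_i^\pm$ and $\gamma$. It sends $r_i^\pm$ to $\gamma$. We apply the kernel of one class to the other class, and measure how far the output is from $\gamma$:
\begin{equation}
 \nu_i=\int\kappa_i^+(\cdot\mid a)\,r_i^-(\dd a),\qquad
 \delta_i=\int|z|\,|\nu_i-\gamma|(\dd z),\qquad
 \eta_i=\Big|\int z\,\nu_i(\dd z)\Big|.
 \label{eq:mismatch}
\end{equation}
We prove in Appendix~\ref{app} that, for $T\ge1$,
\begin{equation}
 \frac12-\Big(2\sum_i\delta_i\Big)^{1/2}\ \le\ \De(T)\ \le\ \frac{11\sqrt n}{\sum_i\eta_i^2}.
 \label{eq:criteria}
\end{equation}
It remains to find scalar laws whose mismatch is tiny at some temperatures and much larger at others.

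\subsection{Zeros of a one-dimensional partition function}

Let $\omega(\dd a)=\dd a/(\pi\sqrt{1-a^2})$ be the arcsine law on $[-1,1]$. For $1<T<2$, write the kernel of its entropic transport to $\gamma$ as
\begin{equation}
 \kappa_T(\dd z\mid a)=\frac{e^{az/T-g_T(z)}}{Z_T(a)}\,\gamma(\dd z),\qquad
 Z_T(a)=\int e^{az/T-g_T(z)}\gamma(\dd z).
\end{equation}
The function $Z_T$ is entire and positive on the real axis. Its complex zeros are poles of the kernel, whereas the Gaussian kernel has no poles. We show that these zeros move with the temperature, in the following sense.

\paragraph{Claim.}
\emph{Let $\Pi$ be an entire function which is not identically zero. Every nonempty open subinterval of $(1,2)$ contains a $T$ for which $Z_T$ has a zero that is not a zero of $\Pi$.}

\medskip
We first check that distinct temperatures give distinct zeros, counted with multiplicity. By \eqref{eq:schrodinger}, $g_T$ is $(1/T)$-Lipschitz. Also $g_T(z)=|z|/T+o(|z|)$, because the support of $\omega$ reaches $\pm1$. For real $a$ we have $Z_T(a)=e^{a^2/2T^2}\,\E\,e^{-g_T(\xi+a/T)}$, and so
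\begin{equation}
 \log Z_T(a)=\frac1{T^2}\Big(\frac{a^2}2-|a|\Big)+o(|a|),\qquad a\to\pm\infty .
 \label{eq:growth}
\end{equation}
Since $|Z_T(a)|\le Z_T(\operatorname{Re}a)$, the order of $Z_T$ is at most two. If $Z_T$ and $Z_{T'}$ had the same zeros, Hadamard's factorization theorem would make $\log Z_T-\log Z_{T'}$ a polynomial of degree at most two on the real axis. The term $|a|$ in \eqref{eq:growth} excludes this unless $T=T'$.

Next, $T\mapsto Z_T$ is continuous for locally uniform convergence on $\mathbb C$. Indeed, let $T_n\to T$. The functions $g_{T_n}$ are $1$-Lipschitz and vanish at zero, so every subsequence has a locally uniformly convergent subsequence. Along it, dominated convergence shows that $Z_{T_n}$ converges locally uniformly and that the limits solve \eqref{eq:schrodinger} at temperature $T$. Uniqueness identifies them with $g_T$ and $Z_T$.

Suppose now that, throughout an interval of temperatures, all zeros of $Z_T$ were zeros of $\Pi$. Surround each zero of $\Pi$ by a small circle which isolates it. No $Z_T$ vanishes on these circles, so by the argument principle the multiplicity of each zero does not depend on $T$ in the interval. This contradicts the first step and proves the claim.

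\subsection{Construction of the two classes}

Choose any $2>\tau_1>\tau_3>\dots>\tau_{2N-1}>1$ and put
\begin{equation}
 \Pi=\prod_{j\text{ odd}}Z_{\tau_j}.
\end{equation}
By the claim, we can interlace $\tau_0,\tau_2,\dots,\tau_{2N}$ so that, for every even $j$, the function $Z_{\tau_j}$ has a zero which is not a zero of $\Pi$. Multiplication by $\Pi$ removes all poles of the kernel at the odd temperatures, and leaves at least one at each even temperature.

We perturb $\omega$ by a fast oscillation, in the spirit of the moment-matching constructions used for Gaussian mixtures \cite{cailow}, and use $\Pi$ as its envelope. Let $\chi_k(\cos\vartheta)=\cos k\vartheta$ be the Chebyshev polynomials. For $\Phi$ analytic near $[-1,1]$, set
\begin{equation}
 c_k(\Phi)=\int\Phi\chi_k\,\dd\omega
 =\frac1{2\pi i}\oint_{|\zeta|=1}\Phi\Big(\frac{\zeta+\zeta^{-1}}2\Big)\frac{\dd\zeta}{\zeta^{k+1}}.
 \label{eq:contour}
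\end{equation}
With $h=1/(2\max_{[-1,1]}\Pi)$, define the probability measures
\begin{equation}
 \omega_k=\big[1+h\big(\Pi\chi_k-c_k(\Pi)\big)\big]\,\omega .
\end{equation}
They satisfy
\begin{equation}
 \int\Phi\,\dd(\omega_k-\omega)=h\Big[c_k(\Pi\Phi)-c_k(\Pi)\int\Phi\,\dd\omega\Big].
 \label{eq:response}
\end{equation}
A coordinate is said to be of type $k$ if $r^+=\omega$ and $r^-=\omega_k$. We write $\delta_{(k)}$ and $\eta_{(k)}$ for its mismatches \eqref{eq:mismatch}.

\paragraph{Even temperatures.}
Let $T=\tau_j$ with $j$ even. The mean of $\kappa_T(\cdot\mid a)$ is $H(a)=TZ_T'(a)/Z_T(a)$, and $\int H\,\dd\omega=0$. By \eqref{eq:response}, $\eta_{(k)}=h|c_k(\Pi H)|$.

The meromorphic function $\Pi H$ has at least one pole, and all its poles are simple and non-real. The map $\zeta\mapsto(\zeta+\zeta^{-1})/2$ is a conformal bijection from $\{|\zeta|>1\}$ onto $\mathbb C\setminus[-1,1]$. Let $\zeta_1,\dots,\zeta_J$ be the preimages of poles which have the smallest modulus $\varrho_0>1$. Pushing the contour \eqref{eq:contour} just beyond them gives
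\[
 c_k(\Pi H)=\sum_{l=1}^JA_l\,\zeta_l^{-k}+O(\varrho_1^{-k}),
 \qquad A_l\ne0,\quad\varrho_1>\varrho_0 .
\]
The Vandermonde matrix of the $\zeta_l^{-1}$ is invertible. Hence, for every $K$, the sum has modulus at least $c\,\varrho_0^{-K}$ for some $K\le k<K+J$, where $c>0$ does not depend on $K$. As there are finitely many even temperatures, some $\rho\in(0,1)$ satisfies
\begin{equation}
 \max_{K\le k<2K}\eta_{(k)}\ge\rho^K
\end{equation}
at all of them, for all large $K$.

We can now define the data. For each $K\le k<2K$, take $n_0=\lceil\rho^{-6K}\rceil$ coordinates of type $k$, so that $n=Kn_0$. The upper bound in \eqref{eq:criteria} gives, as $K\to\infty$,
\begin{equation}
 \De(\tau_j)\le\frac{11\sqrt{Kn_0}}{n_0\,\rho^{2K}}\le11\sqrt K\,\rho^K\longrightarrow0
 \qquad(j\text{ even}).
\end{equation}

\paragraph{Odd temperatures.}
For an entire $\Phi$, the contour \eqref{eq:contour} can be moved to any radius. We take the radius $\varrho=2\rho^{-7}$, on which $|\zeta+\zeta^{-1}|/2\le\varrho$. Constants $C$ below do not depend on $K$, $k$ or $z$. In particular $|c_k(\Pi)|\le C\varrho^{-k}$.

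Let $T=\tau_j$ with $j$ odd, and let $\Phi_z(a)=e^{az/T-g_T(z)}/Z_T(a)$ be the density of the kernel relative to $\gamma$. We have $\int\Phi_z\,\dd\omega=1$. The product $\Pi\Phi_z$ is entire, and it is bounded by $Ce^{(\varrho+1)|z|}$ on $|a|\le\varrho$. By \eqref{eq:response},
\[
 \delta_{(k)}\le C\varrho^{-k}\int|z|\,e^{(\varrho+1)|z|}\gamma(\dd z).
\]
Since $n\varrho^{-K}\to0$, the lower bound in \eqref{eq:criteria} gives $\De(\tau_j)\to1/2$.

\paragraph{Diffusion.}
Take $s=\varrho/\sqrt K$. The Gaussian kernel $\Phi_y(a)=(2\pi s^2)^{-1/2}e^{-(y-a)^2/2s^2}$ is entire in $a$, and for $|a|\le\varrho$,
\[
 \int|\Phi_y(a)|\,\dd y=e^{(\operatorname{Im}a)^2/2s^2}\le e^{K/2}.
\]
Apply \eqref{eq:response}, move the contour to radius $\varrho$, and integrate the absolute value over $y$. The two laws of a noised coordinate are then at total variation distance at most $Ce^{K/2}\varrho^{-K}\le C\rho^{7K}$. The two noised classes are at distance at most $Cn\rho^{7K}\to0$. Hence $\Dd(\varrho/\sqrt K)\to1/2$.

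\paragraph{Embedding in dimension $d$.}
Given a large $d$, take the largest $K$ for which $n\le d^{1-2\theta}$, so that $K\asymp\log d$. Multiply the data by $d^\theta$, which multiplies all temperatures by $d^\theta$. Then pad them using \eqref{eq:padlaws} with $q>2/\theta$. The result has $R^2\le2d$ and is well separated. The errors \eqref{eq:padding} tend to zero at all the temperatures considered. Since $\Dd$ is nondecreasing, \eqref{eq:reentrant} holds for $A$ large enough, and Theorem~3 is proved.

\section{Conclusion}

For data of finite variance, the speciation temperatures of diffusion and of entropic transport from a Gaussian must agree in order of magnitude when one of them is comparable to the radius $R$. This makes the observation of Biroli and M\'ezard universal in the regime of their example. Below that regime, if diffusion speciates at $s$, entropic transport can wait until $s^3/R^2$, or can come first by the square root of a logarithm. Neither bound can be improved by more than a constant. A separation of order $\sqrt d$ between the classes removes neither the polynomial delay nor the logarithmic advance.

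The reentrance of Section~\ref{sec:early} is compatible with the annealing interpretation of \cite{bm}, in which the noisy marginal moves with the temperature. It shows that this motion matters: with both marginals fixed, cooling may erase almost all the information about the class.

Our results concern the static coupling and the cloning criterion, and our examples use classes with a rich internal structure. We do not know whether the gap closes when each class is log-concave, nor whether reentrance can extend over a polynomial range of temperatures.

\appendix
\section{Appendix: Entropic transport for conditionally independent coordinates}
\label{app}

We prove \eqref{eq:padding} and \eqref{eq:criteria}. Throughout, the two classes have equal weights, $r_i^\pm$ are laws on $[-1,1]$, and $g_i^\pm$ is the noise potential of the kernel $\kappa_i^\pm$. Its first two derivatives are the conditional mean and variance of a variable in $[-1/T,1/T]$, so
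\begin{equation}
 g_i^\pm(0)=0,\qquad|(g_i^\pm)'|\le1/T,\qquad0\le(g_i^\pm)''\le1/T^2 .
 \label{eq:gbounds}
\end{equation}
All data below are bounded. The data potentials are therefore bounded on the support and the noise potentials are Lipschitz, so every integral is finite.

\subsection{Coordinates which do not affect speciation}
\label{app:invisible}

Start from bounded data $(S,\ba)$ with entropic kernel $\kappa$. Append coordinates $\bb=(b_i)$ which, given $(S,\ba)$, are independent with laws $r_i^S$. With $\delta_i$ as in \eqref{eq:mismatch}, we claim that
\begin{equation}
 |\widetilde D_{\rm ent}(T)-\De(T)|\le\Big(\frac2T\sum_i\delta_i\Big)^{1/2}.
 \label{eq:invisible}
\end{equation}
When $\ba$ is absent, $\De=1/2$, and this gives the lower bound in \eqref{eq:criteria}.

Write $(\bz,\bw)$ for the noise point attached to $(\ba,\bb)$. We compare three laws with the same $(S,\ba,\bb)$ marginal. The first, $\widetilde\pi$, is the true entropic coupling. The second, $\pi^0$, draws independently $\bz\sim\kappa(\cdot\mid\ba)$ and $w_i\sim\kappa_i^S(\cdot\mid b_i)$. The third, $\pi^+$, does the same with $\kappa_i^+$ in both classes.

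Under $\pi^0$, the vector $\bw$ is standard Gaussian and independent of $(S,\bz)$. Thus $\pi^0$ has the same noise marginal as $\widetilde\pi$, and its value of $D$ is $\De(T)$.

The function $\log(\dd\widetilde\pi/\dd\pi^+)$ is a function of the data plus a function of the noise. Its integral is therefore the same under $\pi^0$ as under $\widetilde\pi$, where it is nonnegative. This is the Pythagorean argument of \cite{csiszar}, and it gives
\[
 \KL(\pi^0\|\widetilde\pi)\le\KL(\pi^0\|\pi^+)
 =\frac12\sum_i\int\KL\big(\kappa_i^-(\cdot\mid b)\,\|\,\kappa_i^+(\cdot\mid b)\big)\,r_i^-(\dd b).
\]
Adding the reverse divergence in the $i$-th integral cancels the data potentials. By \eqref{eq:gbounds}, that integral is then at most
\[
 \int(g_i^+-g_i^-)\,\dd(\gamma-\nu_i)\le\frac{2\delta_i}T .
\]
So $\KL(\pi^0\|\widetilde\pi)\le\sum_i\delta_i/T$. Pinsker's inequality and the continuity of $D$ in total variation give \eqref{eq:invisible}.

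\paragraph{Application to padding.}
The difference of the two laws \eqref{eq:padlaws} is a multiple of a finite difference of order $q$, so it annihilates polynomials of degree less than $q$. Let $T\ge1$ and $u=b/T\in[-1,1]$. The density of $\kappa^+(\cdot\mid b)$ relative to $\gamma$ is
\[
 \frac{e^{uz-g^+(z)}}{\int e^{uz'-g^+(z')}\gamma(\dd z')},\qquad|g^+(z)|\le|z|.
\]
The denominator is bounded below, and its first $q$ derivatives in $u$ are bounded above, uniformly in $T$. The $q$-th derivative of the ratio is thus at most $C_q(1+|z|)^qe^{2|z|}$. Taylor's formula gives $\delta_i\le C_qT^{-q}$, and \eqref{eq:invisible} yields the second bound in \eqref{eq:padding}.

With $g^+$ replaced by zero and $u=b/s$, the same expression is the density of $b/s+\xi$. Each padding coordinate therefore has two noised laws within $C_qs^{-q}$ of each other in total variation. Up to an error $C_q\,d\,s^{-q}$, the noised padding is independent of $(S,\by)$. This is the first bound in \eqref{eq:padding}.

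\subsection{Coordinates which force speciation}

Let the data be $\bb\in[-1,1]^n$, with class laws $\bigotimes_ir_i^\pm$, and let $T\ge1$. Let $\pi$ be the true entropic coupling, with noise $\bz$, and put $p(\bz)=\pi(S=+\mid\bz)$. Then $\E p=1/2$ and $\De(T)=2\,\E[p(1-p)]$. As before, $\pi^0$ uses the kernels $\kappa_i^S$. Define
\[
 g^\pm(\bz)=\sum_ig_i^\pm(z_i),\qquad G=g^+-g^-,\qquad\bv=\nabla G,\qquad V=\E|\bv|^2 .
\]
The component $v_i$ depends only on $z_i$, and \eqref{eq:gbounds} gives $|v_i|\le2$ and $|v_i'|\le1$. We shall prove $V\ge\sum_i\eta_i^2$ and $\De(T)\le11\sqrt n/V$.

\paragraph{The mismatch bounds $V$ from below.}
By \eqref{eq:lsi}, the squared difference between the means of $\kappa_i^+(\cdot\mid b)$ and $\kappa_i^-(\cdot\mid b)$ is at most $\int v_i^2\,\dd\kappa_i^-(\cdot\mid b)$. Average over $b\sim r_i^-$, a law which $\kappa_i^-$ sends to $\gamma$. Jensen's inequality gives $\eta_i^2\le\E v_i^2$, and hence $V\ge\sum_i\eta_i^2$.

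\paragraph{The conditional means are close to those of $\pi^0$.}
The function $\log(\dd\pi/\dd\pi^0)$ equals $g^S(\bz)$, plus a function of $(S,\bb)$, plus a function of $\bz$. The two laws share both of these marginals. Using the Gaussian Poincar\'e inequality, we get
\[
 \KL(\pi\|\pi^0)+\KL(\pi^0\|\pi)=\int g^S\,\dd(\pi-\pi^0)
 =\E\big[(p-\tfrac12)G\big]\le\tfrac12\sqrt V\le\sqrt n .
\]
Let $\bu^\pm(\bz)=\E_\pi[\bb/T\mid\bz,S=\pm]$. Under $\pi^0$, given $(S,\bz)$, the vector $\bb/T$ has mean $\nabla g^S(\bz)$ and independent coordinates in $[-1,1]$. By Hoeffding's lemma and the Gibbs variational inequality, $|\bu^S-\nabla g^S|^2$ is at most twice the relative entropy of $\pi(\cdot\mid S,\bz)$ with respect to $\pi^0(\cdot\mid S,\bz)$. The chain rule then gives
\[
 \E_\pi|\bu^S-\nabla g^S|^2\le2\sqrt n .
\]
Set $\bu=\bu^+-\bu^-$. For any two vectors, $p(1-p)|\bm x-\bm x'|^2\le p|\bm x|^2+(1-p)|\bm x'|^2$. Therefore
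\begin{equation}
 \E\big[p(1-p)|\bu-\bv|^2\big]\le2\sqrt n .
 \label{eq:close}
\end{equation}

\paragraph{The undecided region has small mass.}
Differentiating \eqref{eq:sinkhorn} gives $\nabla p=p(1-p)\bu$. By Gaussian integration by parts,
\begin{equation}
 \E\big[p(1-p)\,\bu\cdot\bv\big]
 =\E\Big[(p-\tfrac12)\sum_i\big(z_iv_i-v_i'\big)\Big]\le\tfrac32\sqrt n,
 \label{eq:cross}
\end{equation}
because the summands are independent, centered, and of $L^2$ norm at most $3$. As $|\bv|^2\le|\bu-\bv|^2+2\,\bu\cdot\bv$, the bounds \eqref{eq:close} and \eqref{eq:cross} imply
\[
 \E\big[p(1-p)|\bv|^2\big]\le5\sqrt n .
\]
Finally, $|\bv|^2$ is a sum of $n$ independent variables in $[0,4]$, so its standard deviation is at most $2\sqrt n$. Since $p(1-p)\le1/4$,
\[
 V\,\E[p(1-p)]\le5\sqrt n+\tfrac14\,\E\big|V-|\bv|^2\big|\le\tfrac{11}2\sqrt n .
\]
This is the upper bound in \eqref{eq:criteria}.

\end{document}
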